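# Multilevel Markov chain Monte Carlo without posterior overlap: near-optimal cost for Lipschitz model hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the cost of computing a posterior expectation from the values of a hierarchy of models whose posteriors need not overlap. The prior is Gaussian, and the finest posterior satisfies a Poincaré inequality with constant $\rho$. The log-likelihood of level $\ell-1$ differs from the finest one by an $\varepsilon_\ell$-Lipschitz function, where $\varepsilon_\ell$ decreases geometrically. The outputs are bounded and converge at the same rate. Let $V_\ell=\rho\varepsilon_\ell^2$, with $V_0\ge1$, and let $\mathcal C_\ell$ be the cost of model $\ell$. For sufficiently small $\delta$, we prove that a tuned delayed acceptance sampler, reweighted on the finest levels, reaches error $\delta$ at cost $\delta^{-2}(\sum_\ell\sqrt{V_\ell\mathcal C_\ell})^2$, up to a factor of order $(1+\log V_0)^4$. This is the cost formula of forward multilevel Monte Carlo. The bound is dimension-free and needs neither gradients nor convexity. For $\rho=2$ and sufficiently high dimension, no algorithm using only model values beats this formula in the worst case by more than a factor of order $(1+\log V_0)^2$.

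**Keywords:** Markov chain Monte Carlo, Bayesian inverse problems, multilevel Monte Carlo, delayed acceptance, query complexity

## 1. Introduction

Solving a Bayesian inverse problem by Markov chain Monte Carlo (MCMC) takes many evaluations of an expensive model. Cheaper models are usually available. In forward uncertainty quantification their value is well understood: multilevel Monte Carlo (MLMC) has an explicit cost formula in terms of the errors and costs of the models [2].

Inverse problems have an additional difficulty. Each model defines its own posterior. When the data are informative, a small model error can move the posterior by many standard deviations. Methods that share samples between levels [3,4], or reweight them [8,9,10], then lose their efficiency.

Muchandimath and Gorodetsky [1] made this difficulty their central question. They proposed relating the levels through the *steps* of the chains rather than their states, and their SYNCE algorithm drives two Metropolis chains with the same increments. They also identified two obstacles for multilevel delayed acceptance (MLDA) [7]: dependence on posterior similarity, and exponential cost in the number of levels. Their own cost bound assumes a rate of variance decay. It therefore leaves open how much a hierarchy of non-overlapping posteriors can save, and whether some other coupling could save more.

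We answer both questions for Gaussian priors and Lipschitz model errors. Under the conditions of Assumption 4.1, our contributions are:

1. We prove a dimension-free mixing bound for MLDA with short, geometrically distributed subchains (Theorem 4.1). Up to logarithms, a level with $V_\ell\gtrsim1$ is evaluated $V_\ell$ times per effective sample. No overlap is assumed, and no constant factor is lost per level.
2. We obtain the forward MLMC cost formula for posterior expectations, up to logarithms, for small tolerances and with burn-in included (Theorem 4.2).
3. For $\rho=2$ and high dimension, we prove a lower bound that matches up to logarithms (Theorem 4.3). It applies to every adaptive randomized algorithm that uses model values, including all couplings and learned surrogates.

## 2. Background

We first fix the inverse problem and the cost model.

### 2.1. Bayesian inverse problems and MCMC

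We use coordinates in which the prior is $\pi_{-1}=\mathcal N(0,I_d)$. Model $\ell\in\{0,\dots,L\}$ has a negative log-likelihood $\Phi_\ell$, an output $Q_\ell$, and a posterior

$$\pi_\ell(d\theta)\propto e^{-\Phi_\ell(\theta)}\,\pi_{-1}(d\theta).$$

We set $\Phi_{-1}=0$, $\psi_\ell=\Phi_\ell-\Phi_{\ell-1}$ and $\pi=\pi_L$. The goal is to estimate $\pi(Q_L)$ with root mean square error (RMSE) at most $\delta$.

The preconditioned Crank–Nicolson (pCN) proposal [15] is

$$\theta'=e^{-t}\theta+\sqrt{1-e^{-2t}}\,\eta,\qquad \eta\sim\mathcal N(0,I_d).\tag{1}$$

It is the time-$t$ transition of the Ornstein–Uhlenbeck generator $\mathcal L=\Delta-\theta\cdot\nabla$, and it is reversible for the prior.

### 2.2. Multi-fidelity methods and their cost

An evaluation of model $\ell$ returns $\Phi_\ell(\theta)$ and $Q_\ell(\theta)$ at a chosen point. It costs $\mathcal C_\ell$, where $0<\mathcal C_0\le\dots\le\mathcal C_L$. Only evaluations are charged.

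In a forward problem whose level differences have variances $V_\ell$, MLMC reaches RMSE $\delta$ at cost $S^2/\delta^2$, apart from rounding [2], where

$$S=\sum_{\ell=0}^L\sqrt{V_\ell\,\mathcal C_\ell}.\tag{2}$$

Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

## 3. Existing estimators for inverse problems

We review three families of methods and the guarantees known for them.

### 3.1. Coupled chains

The couplings of [3,4] try to place two chains at the same point. Their level variance is controlled by the probability of failing to do so. This probability is of first order in the model error, and it is close to one without overlap. SYNCE [1] does not try to make the chains meet. However, in a high-dimensional Gaussian scaling limit, Metropolis chains with common increments remain apart even when their targets are identical [12].

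### 3.2. Importance weights

Ratio and sequential Monte Carlo estimators [9,10] have level variances of second order in the model error. Their constants involve density ratios, whose moments can grow exponentially as the posteriors separate. Intermediate distributions can bridge the levels [11], but the cost then also depends on MCMC moves made with the expensive models.

### 3.3. Delayed acceptance

Delayed acceptance and surrogate transitions [5,6] use a coarse chain to propose a move for a finer one. MLDA [7] applies this recursively, with randomized subchain lengths. Our sampler is a version of MLDA, and what is new is its tuning and analysis.

The closest quantitative results that we know concern one or two levels. Dimension-independent spectral gaps for pCN are proved in [16]. Kutri and Scheichl [13] analyze a localized two-level scheme for smooth, strongly log-concave targets, with a step size that shrinks with the dimension. Gopi, Lee and Liu [14] sample a convex $\varepsilon$-Lipschitz perturbation of a known $1/\rho$-strongly convex potential with $\tilde O(\rho\varepsilon^2)$ value queries. They also give a sampling lower bound for a stochastic oracle. Our upper bound covers any number of levels without convexity, and our lower bound concerns expectations computed from exact values.

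## 4. Proposed methodology

We make the following assumptions.

**Assumption 4.1.** There are known positive numbers $\rho,\varepsilon_0,\dots,\varepsilon_L$ with $\varepsilon_{\ell+1}\le\varepsilon_\ell/2$ such that, writing $V_\ell=\rho\varepsilon_\ell^2$, we have $V_0\ge1$ and:

- **(A.1)** $\operatorname{Lip}(\Phi_L-\Phi_{\ell-1})\le\varepsilon_\ell$ for $0\le\ell\le L$.
- **(A.2)** $\operatorname{Var}_\pi f\le\rho\,\pi(|\nabla f|^2)$ for all locally Lipschitz $f\in L^2(\pi)$.
- **(A.3)** $|Q_\ell|\le1$ for all $\ell$, and $|Q_\ell-Q_{\ell-1}|\le\sqrt{V_\ell}$ for $\ell\ge1$.

We write $\Lambda=1+\log V_0$ and define $S$ by (2). Condition (A.2) concerns only the finest posterior, so the coarse posteriors may be multimodal and mix slowly. When $V_\ell\gg1$, the overlap of $\pi_{\ell-1}$ and $\pi_\ell$ can be exponentially small in $V_\ell$.

### 4.1. Delayed acceptance with short subchains

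Given a parameter $r\ge1$, we assign a time scale to each level:

$$\kappa=128(L+1)r,\qquad \tau_\ell=(\kappa\varepsilon_\ell)^{-2}\quad(0\le\ell\le L),\qquad \tau_{L+1}=\rho.\tag{3}$$

Model $\ell$ is consulted once per time $\tau_\ell$. This is short enough that $\psi_\ell$ changes little between consultations, however far apart the posteriors are.

**Algorithm 1 (MLDA with geometric subchains).** From a state $\theta$:

1. *Kernel $R_0$.* Draw $t$ from the exponential law with mean $\tau_0$ and return the point (1).
2. *Kernel $K_\ell$, for $0\le\ell\le L$.* Draw $\theta'\sim R_\ell(\theta,\cdot)$. Return $\theta'$ with probability $\min\{1,e^{\psi_\ell(\theta)-\psi_\ell(\theta')}\}$, and $\theta$ otherwise.
3. *Kernel $R_\ell$, for $1\le\ell\le L+1$.* Put $J_\ell=\tau_\ell/\tau_{\ell-1}$. Draw $n\ge0$ with probability $J_\ell^n/(1+J_\ell)^{n+1}$ and apply $K_{\ell-1}$ $n$ times.

The sampler is $P=R_{L+1}$.

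With these random lengths, every proposal is a resolvent:

$$R_0=(I-\tau_0\mathcal L)^{-1},\qquad R_\ell=\big(I+J_\ell(I-K_{\ell-1})\big)^{-1}.\tag{4}$$

By induction, $R_\ell$ is reversible for $\pi_{\ell-1}$ and $K_\ell$ is reversible for $\pi_\ell$. In particular, $P$ is reversible for $\pi$ and $0\preceq P\preceq I$ on $L^2(\pi)$.

### 4.2. Theoretical analysis

We first treat hierarchies in which no $V_\ell$ is very small.

**Theorem 4.1 (Mixing without overlap).** *There is a universal $c_1\ge1$ with the following property. Suppose that (A.1) and (A.2) hold with constants as in Assumption 4.1, that $V_L\ge2^{-10}$, and that $r\ge c_1\Lambda$. Then $L+1\le6\Lambda$, and:*

1. *One step of $P$ has expected cost at most $4\kappa^2\sum_\ell V_\ell\mathcal C_\ell$.*
2. *For the stationary chain $(\theta^i)$ and all $f_1,\dots,f_N\in L^4(\pi)$,*
$$\operatorname{Var}\Big[\sum_{i=1}^N f_i(\theta^i)\Big]\le C\sum_{i=1}^N\|f_i\|_{L^4(\pi)}^2.$$
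3. *If also $r\ge8\varepsilon_0^2$, then $\|\pi_{-1}P^{\lceil4r\rceil}-\pi\|_{TV}\le3e^{-r/8}$.*

**Proof.** The bound on $L$ follows from $4^L\le V_0/V_L\le2^{10}V_0$. One step of $P$ calls $K_\ell$ on average $\rho/\tau_\ell=\kappa^2V_\ell$ times. Each acceptance test needs at most four evaluations of cost at most $\mathcal C_\ell$. This proves part 1.

Choose $c_1$ so that $3(L+1)\kappa^2V_0\le e^r$ whenever $r\ge c_1\Lambda$. This is possible because the left side is at most $C\Lambda^3r^2e^\Lambda$. Let $\mathcal E(f)=\langle f,(I-P)f\rangle_\pi$. Lemma A.4 then gives, for $0\le f\le1$ and $s\ge0$,

$$\operatorname{Var}_\pi f\le A_s\big(\mathcal E(f)+e^{r-s}\big),\qquad A_s=3e^{s/(16r)}.$$

This is a weak Poincaré inequality, which we iterate in the usual way [18]. Put $v_n=\operatorname{Var}_\pi(P^nf)$. Since $P^2\preceq P$ and $0\le P^nf\le1$,

$$v_{n+1}\le v_n-\mathcal E(P^nf)\le(1-1/A_s)v_n+e^{r-s}.$$

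Hence

$$v_n\le e^{-n/A_s}+A_se^{r-s}.\tag{5}$$

Take $s=r+8\log n$. Then $A_s\le4\sqrt n$ and $v_n\le Cn^{-6}$. So $P^n-\pi$ has norm at most $Cn^{-3}$ from $L^\infty$ to $L^2$, and norm at most one on $L^2$. By the Riesz–Thorin theorem, its norm from $L^4$ to $L^2$ is at most $Cn^{-3/2}$. Therefore

$$|\operatorname{Cov}(f_i(\theta^i),f_j(\theta^j))|\le C(1+|i-j|)^{-3/2}\big(\|f_i\|_4^2+\|f_j\|_4^2\big).$$

Summing over $i$ and $j$ proves part 2.

For part 3, take $s=2r$ and $n=\lceil4r\rceil$ in (5), which gives $v_n\le5e^{-r}$. Let $g=d\pi_{-1}/d\pi$. Gaussian concentration for the Lipschitz function $\Phi_L$ gives

$$\pi(g^2)=\pi_{-1}(e^{-\Phi_L})\,\pi_{-1}(e^{\Phi_L})\le e^{\varepsilon_0^2}.$$

Split $g=\min(g,M)+(g-M)_+$ with $M=e^{r/4}$. Then

$$\|P^ng-1\|_{L^1(\pi)}\le M\sqrt{5e^{-r}}+2e^{\varepsilon_0^2}/M\le5e^{-r/8}.$$

By reversibility, $P^ng$ is the density of $\pi_{-1}P^n$ with respect to $\pi$. ∎

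**Remark 1.** The product of the subchain lengths is exponential in $L$, as observed in [1]. With (3), however, it telescopes to $\kappa^2V_0$. Up to logarithms, this is the number of steps the same theorem prescribes for a single-level chain. The hierarchy moves most of these steps to the cheapest model.

### 4.3. Reweighting the finest levels

Let $m$ be the last level with $V_m>2^{-10}$. Beyond it the posteriors overlap, and we use a multilevel ratio estimator as in [9].

Run Algorithm 1 for levels $0,\dots,m$, with $(2\varepsilon_\ell,4\rho)$ in place of $(\varepsilon_\ell,\rho)$. Two independent burn-in runs supply an initial state and an anchor $\theta^*$. For $m\le\ell\le L$ set

$$W_\ell(\theta)=\exp\big((\Phi_\ell-\Phi_m)(\theta^*)-(\Phi_\ell-\Phi_m)(\theta)\big).$$

Divide the chain into consecutive blocks $I_m,\dots,I_L$ of lengths $N_m,\dots,N_L$, and form

$$\hat A=\frac1{N_m}\sum_{i\in I_m}Q_m(\theta^i)+\sum_{\ell=m+1}^L\frac1{N_\ell}\sum_{i\in I_\ell}\big(Q_\ell W_\ell-Q_{\ell-1}W_{\ell-1}\big)(\theta^i).$$

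Define $\hat Z$ in the same way with every $Q_\ell$ replaced by one. The estimator $\hat Q$ is $\hat A/\hat Z$ clipped to $[-1,1]$, and it is zero if $\hat Z=0$.

**Theorem 4.2 (Cost).** *Suppose that Assumption 4.1 holds and that*

$$0<\delta\le\min\big\{\sqrt{V_L},\ (1+\varepsilon_0+\Lambda)^{-3}\big\}.$$

*With the parameters given in Appendix B, $\hat Q$ has RMSE at most $\delta$. Its expected cost, including burn-in from the prior, is at most*

$$C\Lambda^4\,\delta^{-2}\Big(\sum_{\ell=0}^L\sqrt{V_\ell\,\mathcal C_\ell}\Big)^2.$$

The proof is in Appendix B. Summing the geometric series gives the three regimes of forward MLMC.

**Corollary 1.** *In Theorem 4.2, let $V_\ell=V_02^{-2\alpha\ell}$ with $\alpha\ge1$, let $\mathcal C_\ell=2^{\gamma\ell}$ with $\gamma>0$, and let $L$ be the last level with $V_L\ge\delta^2$. With $x=\sqrt{V_0}/\delta$, the expected cost is at most*

$$C_{\alpha,\gamma}\Lambda^4\begin{cases}x^2,&\gamma<2\alpha,\\ x^2\log^2x,&\gamma=2\alpha,\\ x^{\gamma/\alpha},&\gamma>2\alpha.\end{cases}$$

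### 4.4. Optimality and comparison

We now allow any randomized algorithm. It may choose points and levels adaptively, and it receives exact values.

**Theorem 4.3 (Lower bound).** *Let $\rho=2$, fix $(\varepsilon_\ell)$ and $(\mathcal C_\ell)$ as above, and let $0<\delta\le c\min\{1,\varepsilon_L\}$. For all sufficiently large $d$, depending on these parameters, the following holds. If an algorithm has RMSE at most $\delta$ on every hierarchy on $\mathbb R^d$ satisfying Assumption 4.1, then its worst-case expected cost is at least*

$$c\,\delta^{-2}\max\Big\{\max_\ell V_\ell\mathcal C_\ell,\ \ \Lambda^{-2}S^2\Big\}.$$

*This remains true if all the posteriors are required to be $\frac12$-strongly log-concave.*

The proof is in Appendix C. Together, the two theorems place the optimal cost between $c\Lambda^{-2}S^2/\delta^2$ and $C\Lambda^4S^2/\delta^2$. In this setting, no coupling improves on Section 4.3 by more than a factor $C\Lambda^6$ in the worst case.

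**Remark 2.** The existence of a highly correlated coupling does not imply a saving. Suppose $\varepsilon_\ell$ exceeds a universal constant. Then the lower bound $cV_\ell\mathcal C_\ell/\delta^2$ persists under the promise that the laws of the outputs at all levels are within $C\delta$ of each other in 2-Wasserstein distance (see the end of Appendix C). Couplings with level variance $O(\delta^2)$ then exist, but they cannot be simulated cheaply from model values.

| Method | Role of overlap | Guarantee |
|---|---|---|
| Same-sample couplings [3,4] | Needed for variance reduction | Level variance of first order in the model error |
| Ratio and sequential estimators [9,10] | Enters through density ratios | Level variance of second order |
| SYNCE [1] | Not assumed | Cost bound conditional on variance decay |
| Section 4.3 | Not assumed | Forward MLMC cost up to $\Lambda^4$, under Assumption 4.1 |

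*Table 1: Guarantees for multilevel posterior estimators.*

## 5. Examples

We evaluate the bounds analytically in two cases.

### 5.1. Shifting Gaussian

Consider a widely separated version of the first example in [1]. Let $M=10\cdot2^L$ and $\pi_\ell=\mathcal N(\mu_\ell,1)$, with $\mu_\ell=M(1-2^{-\ell-1})$ for $\ell<L$ and $\mu_L=M$. Consecutive posteriors are at least ten standard deviations apart.

Here $\rho=1$ and $V_\ell=M^24^{-\ell}$, so the mean subchain length between consecutive levels is four. If $\mathcal C_\ell=2^\ell$, then $\sum_\ell V_\ell\mathcal C_\ell\le2M^2$. The corresponding quantity for the finest model alone is $2^LM^2$.

### 5.2. Bounded forward maps

Let $\Phi_\ell=|y-\mathcal F_\ell|^2/(2\sigma^2)$, where the maps $\mathcal F_\ell$ and their first derivatives are uniformly bounded. Suppose that $\|\mathcal F_L-\mathcal F_{\ell-1}\|_{C^1}=O(2^{-\alpha\ell})$ with $\alpha\ge1$. The chain rule gives (A.1) with $\varepsilon_\ell=O(\sigma^{-2}2^{-\alpha\ell})$. Under (A.2) and (A.3), Corollary 1 applies with $V_0=O(1+\rho\sigma^{-4})$. The cost is therefore polynomial in the noise precision and in $\rho$.

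## 6. Conclusions

Under Assumption 4.1, the quantity $\rho\varepsilon_\ell^2$ plays the role in Bayesian inversion that the level variance plays in forward MLMC. It does so whether or not the posteriors overlap. Delayed acceptance with reweighting attains the resulting cost up to logarithms. For $\rho=2$ and high dimension, no method based on model values does substantially better in the worst case.

The Lipschitz bounds are global, which excludes some unbounded forward maps. The tuning uses bounds on $\rho$ and $\varepsilon_\ell$, and we have not optimized the constants or tested the method numerically. The dimension in the lower bound grows as $\delta$ decreases. Localizing the assumptions and closing the logarithmic gap remain open.

## Appendix A. Lemmas for Theorem 4.1

We work under the hypotheses of Theorem 4.1. Put $T_\ell=\tau_0+\dots+\tau_\ell$. For $\ell\le L$ we have $T_\ell\le\frac43\tau_\ell$, and $T_L\le\rho$ because $\kappa^2V_L\ge16$.

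The difficulty is that a coarse subchain starts from $\pi$, far from its own equilibrium. We control its increments by applying Davies' exponential conjugation method [17] through the recursion.

**Lemma A.1 (Conjugated kernels).** *Let $0\le\ell\le L$, and let $\phi$ be $\lambda$-Lipschitz with $\lambda^2T_\ell\le\frac12$. For $g\ge0$,*

$$\iint e^{\phi(\theta')-\phi(\theta)}g(\theta)g(\theta')\,\pi_{\ell-1}(d\theta)R_\ell(\theta,d\theta')\le2\,\pi_{\ell-1}(g^2).$$

**Proof.** By truncation and Fatou's lemma we may assume that $\phi$ is bounded. For a $\mu$-reversible kernel $K$, write $K^\phi=e^{-\phi}Ke^\phi$ and

$$\omega(K)=\sup_{\mu(g^2)=1}\langle g,(K^\phi-K)g\rangle_\mu.$$

By reversibility,

$$\langle g,(K^\phi-K)g\rangle_\mu=\iint\big[\cosh(\phi(\theta')-\phi(\theta))-1\big]g(\theta)g(\theta')\,\mu(d\theta)K(\theta,d\theta').\tag{6}$$

The bracket is nonnegative and vanishes on the diagonal. In particular, the supremum can be restricted to $g\ge0$.

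*Acceptance step.* Let $w=d\pi_j/d\pi_{j-1}$. Off the diagonal,

$$\pi_j(d\theta)K_j(\theta,d\theta')=\min\{w(\theta),w(\theta')\}\,\pi_{j-1}(d\theta)R_j(\theta,d\theta').$$

Bound the minimum by $\sqrt{w(\theta)w(\theta')}$ and apply (6) for $R_j$ to $g\sqrt w$. This gives $\omega(K_j)\le\omega(R_j)$.

*Subchain step.* Work in $L^2(\pi_{j-1})$. Let $B$ be the quadratic form of $R_j^{-1}$, so that $B(u)\ge\|u\|^2$. For $u=R_j^\phi g$ we claim that

$$\langle g,u\rangle\ge B(u)-b_j\|u\|^2,\qquad b_0=\tau_0\lambda^2,\quad b_j=J_j\,\omega(K_{j-1})\ \ (j\ge1).$$

For $j\ge1$ this follows from $g=u+J_j(u-K_{j-1}^\phi u)$. For $j=0$, test the equation $(I-\tau_0\mathcal L)(e^\phi u)=e^\phi g$ against $e^{-\phi}u$ to obtain

$$\langle g,u\rangle=\|u\|^2+\tau_0\,\pi_{-1}\big(|\nabla u|^2-u^2|\nabla\phi|^2\big).$$

If $b_j<1$, the claim gives $\langle g,u\rangle\ge(1-b_j)B(u)$. The Cauchy–Schwarz inequality gives $\langle g,u\rangle^2\le\langle g,R_jg\rangle B(u)$. Together they yield $\langle g,R_j^\phi g\rangle\le\langle g,R_jg\rangle/(1-b_j)$, and hence $\omega(R_j)\le b_j/(1-b_j)$.

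*Induction.* Set $T_{-1}=0$. The two steps give, for $j\le\ell$,

$$b_j\le\frac{\lambda^2\tau_j}{1-\lambda^2T_{j-1}}<1,\qquad \omega(R_j)\le\frac{\lambda^2\tau_j}{1-\lambda^2T_j}\le1.$$

The integral in the statement is at most $(1+\omega(R_\ell))\,\pi_{\ell-1}(g^2)$. ∎

**Lemma A.2 (Increments from the finest posterior).** *Let $0\le\ell\le L$, $\theta\sim\pi$ and $\theta'\sim R_\ell(\theta,\cdot)$. If $\operatorname{Lip}G\le2\varepsilon_\ell$, then*

$$\mathbb E\exp\Big(\frac\kappa4\big(G(\theta')-G(\theta)\big)\Big)\le2.$$

**Proof.** Let $w=d\pi/d\pi_{\ell-1}$. The expectation equals the integral in Lemma A.1 with $g=\sqrt w$ and $\phi=\frac\kappa4G-\frac12\log w$. By (A.1), $\operatorname{Lip}\phi\le(\kappa+1)\varepsilon_\ell/2\le0.6\,\kappa\varepsilon_\ell$. Thus $(\operatorname{Lip}\phi)^2T_\ell\le0.48$. ∎

We next compare consecutive levels, taking all norms in $L^2(\pi)$. Define

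$$\Gamma_{-1}f=|\nabla f|^2,\qquad \Gamma_\ell f(\theta)=\frac1{2\tau_\ell}\int\big(f(\theta')-f(\theta)\big)^2K_\ell(\theta,d\theta').$$

**Lemma A.3 (Comparison of consecutive levels).** *Let $0\le f\le1$, $u=R_\ell f$ and $s\ge0$. For $0\le\ell\le L$,*

$$\frac{\|f-u\|^2}{\tau_\ell}+\pi(\Gamma_{\ell-1}u)\le e^{8s/\kappa}\Big(\pi(\Gamma_\ell f)+\frac{3e^{-s}}{\tau_0}\Big).$$

*For $\ell=L+1$, the left side equals $\mathcal E(f)/\rho$.*

**Proof.** We first note that $\Gamma_{\ell-1}u\le1/(2\tau_0)$. For $\ell\ge1$ this holds because $0\le u\le1$. For $\ell=0$, differentiating the Gaussian kernel in (1) gives

$$|\nabla e^{t\mathcal L}f|\le\tfrac12(e^{2t}-1)^{-1/2}\le(8t)^{-1/2},$$

and $\mathbb E\,t^{-1/2}\le2\tau_0^{-1/2}$.

By (4), expanding the square (or using the chain rule when $\ell=0$) gives

$$R_\ell^{-1}(u^2)=f^2-(f-u)^2-2\tau_\ell\Gamma_{\ell-1}u.$$

Applying $R_\ell$ and rearranging, we obtain almost everywhere

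$$\frac1{2\tau_\ell}\int\big(f(\theta')-f(\theta)\big)^2R_\ell(\theta,d\theta')=\frac{(f-u)^2(\theta)}{2\tau_\ell}+R_\ell H(\theta),\tag{7}$$

where

$$H=\frac{(f-u)^2}{2\tau_\ell}+\Gamma_{\ell-1}u,\qquad 0\le H\le\frac1{\tau_0}.$$

Let $D$ be the integral of (7) against $\pi$. If $\ell=L+1$, then $\pi R_\ell=\pi$ and $D=\mathcal E(f)/\rho$, which proves the last assertion.

Now let $\ell\le L$ and $w=d\pi/d\pi_{\ell-1}$. By reversibility, $\pi R_\ell$ has density $q=R_\ell w/w$ with respect to $\pi$. Jensen's inequality and Lemma A.2 with $G=-\log w$ give $\pi(q^{-\kappa/4})\le2$. Thus $q\ge e^{-4s/\kappa}$ outside a set of $\pi$-measure at most $2e^{-s}$, and (7) implies

$$\frac{\|f-u\|^2}{\tau_\ell}+\pi(\Gamma_{\ell-1}u)=\frac{\|f-u\|^2}{2\tau_\ell}+\pi(H)\le e^{4s/\kappa}D+\frac{2e^{-s}}{\tau_0}.$$

Next apply Lemma A.2 with $G=\psi_\ell$, which is $2\varepsilon_\ell$-Lipschitz. The acceptance probability of $K_\ell$ is at least $e^{-4s/\kappa}$, except on a set of pairs $(\theta,\theta')$ of probability at most $2e^{-s}$. Hence

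$$D\le e^{4s/\kappa}\,\pi(\Gamma_\ell f)+\frac{e^{-s}}{\tau_0}.$$

The last two inequalities prove the lemma. ∎

**Lemma A.4 (Weak Poincaré inequality).** *For $0\le f\le1$ and $s\ge0$,*

$$\operatorname{Var}_\pi f\le3e^{8(L+1)s/\kappa}\Big(\mathcal E(f)+3(L+1)\kappa^2V_0\,e^{-s}\Big).$$

**Proof.** Set $f_{L+1}=f$ and $f_{\ell-1}=R_\ell f_\ell$ for $\ell=L+1,\dots,0$. All these functions take values in $[0,1]$, and $f_{-1}$ is Lipschitz. Applying Lemma A.3 successively for $\ell=0,\dots,L+1$ gives

$$\Sigma:=\pi(|\nabla f_{-1}|^2)+\sum_{\ell=0}^{L+1}\frac{\|f_\ell-f_{\ell-1}\|^2}{\tau_\ell}\le e^{8(L+1)s/\kappa}\Big(\frac{\mathcal E(f)}\rho+\frac{3(L+1)e^{-s}}{\tau_0}\Big).$$

By the triangle inequality, (A.2) and the Cauchy–Schwarz inequality,

$$\operatorname{Var}_\pi f\le\Big(\sqrt\rho\,\|\nabla f_{-1}\|+\sum_{\ell=0}^{L+1}\|f_\ell-f_{\ell-1}\|\Big)^2\le(2\rho+T_L)\Sigma\le3\rho\Sigma.$$

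Finally, $\rho/\tau_0=\kappa^2V_0$. ∎

## Appendix B. Proof of Theorem 4.2

**Step 1: the sampled posterior.** We show that $\pi_m$ has Poincaré constant at most $4\rho$, by a standard perturbation argument (cf. [20]). Assume $m<L$, since otherwise there is nothing to prove. Let $w=d\pi_m/d\pi$. For bounded Lipschitz $f$, choose $a$ with $\pi((f-a)\sqrt w)=0$. Applying (A.2) to $(f-a)\sqrt w$ gives

$$\|f-a\|_{L^2(\pi_m)}\le\sqrt\rho\,\|\nabla f\|_{L^2(\pi_m)}+\tfrac12\sqrt{V_{m+1}}\,\|f-a\|_{L^2(\pi_m)}.$$

The claim follows because $V_{m+1}\le1$, and it extends to general $f$ by approximation.

Also $\operatorname{Lip}(\Phi_m-\Phi_{\ell-1})\le2\varepsilon_\ell$ for $\ell\le m$. Theorem 4.1 therefore applies to levels $0,\dots,m$ with $r=4c_1\Lambda$. One step has expected cost at most

$$U=C\Lambda^4\sum_{\ell\le m}V_\ell\mathcal C_\ell.$$

Since $V_m>2^{-10}$, we may choose the constant so that $U\ge\mathcal C_m$.

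**Step 2: burn-in.** For the two burn-in runs, use part 3 of Theorem 4.1 with $r=C(\Lambda+\varepsilon_0^2+\log(1/\delta))$. Each output is then within $\delta^2/16$ of $\pi_m$ in total variation. The hypothesis on $\delta$ gives $r^3\le C\delta^{-2}$, so the burn-in costs at most $C\Lambda^2S^2/\delta^2$.

The squared error never exceeds four. It therefore suffices to obtain mean square error $\delta^2/2$ when the initial state and the anchor are exact independent draws from $\pi_m$.

**Step 3: the error.** We use the following result [19, Section 4]: if $\mu$ has Poincaré constant $\rho'$ and $\rho'(\operatorname{Lip}G)^2\le1$, then $\mu(e^{G-\mu(G)})\le3$.

For $\ell>m$, apply it under $\pi_m$ to $\pm8(\Phi_\ell-\Phi_m)$ and to $\pm\psi_\ell/(4\sqrt{V_\ell})$. For independent $\theta,\theta^*\sim\pi_m$, this gives

$$\mathbb E\,W_\ell^{\pm8}\le9,\qquad \mathbb E|\psi_\ell(\theta)-\psi_\ell(\theta^*)|^8\le CV_\ell^4.$$

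By (A.3), both $|W_\ell-W_{\ell-1}|$ and $|Q_\ell W_\ell-Q_{\ell-1}W_{\ell-1}|$ are bounded by

$$Y_\ell=(W_\ell+W_{\ell-1})\big(|\psi_\ell(\theta)-\psi_\ell(\theta^*)|+\sqrt{V_\ell}\big).$$

The Cauchy–Schwarz inequality gives $\mathbb EY_\ell^4\le CV_\ell^2$.

Given $\theta^*$, the means of $\hat A$ and $\hat Z$ are $A=\pi_m(Q_LW_L)$ and $Z=\pi_m(W_L)$, and $A/Z=\pi(Q_L)$. Treating the cases $|\hat Z-Z|\le Z/2$ and $|\hat Z-Z|>Z/2$ separately shows that

$$|\hat Q-A/Z|\le4\big(|\hat A-A|+|\hat Z-Z|\big)/Z.$$

By part 2 of Theorem 4.1, the conditional mean square error is at most

$$CZ^{-2}\Big(\frac1{N_m}+\sum_{\ell>m}\frac{\|Y_\ell\|_{L^4(\pi_m)}^2}{N_\ell}\Big).$$

Jensen's inequality gives $\mathbb EZ^{-4}\le\mathbb EW_L^{-4}\le3$. Averaging over the anchor and using Cauchy–Schwarz again, we obtain

$$\mathbb E|\hat Q-\pi(Q_L)|^2\le C\Big(\frac1{N_m}+\sum_{\ell>m}\frac{V_\ell}{N_\ell}\Big).\tag{8}$$

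**Step 4: allocation.** Let $S'=\sum_{\ell>m}\sqrt{V_\ell(\mathcal C_\ell+U)}$. Since $\sum_{\ell>m}\sqrt{V_\ell}\le1$, we have $S'\le S+\sqrt U$. Choose

$$N_m=\lceil C\delta^{-2}\rceil,\qquad N_\ell=\Big\lceil C\delta^{-2}S'\sqrt{V_\ell/(\mathcal C_\ell+U)}\Big\rceil\quad(\ell>m),$$

with $C\ge1$ large enough that (8) is at most $\delta^2/2$.

Because $V_\ell\ge\delta^2$, each number being rounded is at least one, so rounding at most doubles it. The expected cost, including the evaluations at the anchor, is at most

$$C\Big(N_mU+\sum_{\ell>m}N_\ell(\mathcal C_\ell+U)\Big)\le C\delta^{-2}(U+S^2)\le C\Lambda^4S^2/\delta^2.\qquad∎$$

## Appendix C. Proof of Theorem 4.3

We hide a nearly Gaussian coordinate of unknown variance inside the model. Each evaluation gives only one observation of that variance, while the posterior expectation is sensitive to it. Related Gaussian arguments give lower bounds for trace estimation [21].

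### C.1. Hidden coordinates

For $y\in\mathbb R^k$, put $\chi(y)=y\sqrt{2/(1+|y|^2/k)}$. Then $|\chi|\le\sqrt{2k}$, $\|D\chi\|\le\sqrt2$ and $\|D^2\chi\|\le C/\sqrt k$.

Let $G$ be a $k\times k$ matrix with independent $\mathcal N(0,v/k^2)$ entries, where $1\le v\le2$, and set

$$h(y,z)=\langle\chi(y),G\chi(z)\rangle.$$

With probability tending to one as $k\to\infty$, we have $\|G\|\le3\sqrt{v/k}$. On that event,

$$\operatorname{Lip}h\le12,\qquad \|\nabla^2h\|\le C/\sqrt k.\tag{9}$$

For independent standard Gaussian $y$ and $z$, the ratio $h/\langle y,Gz\rangle$ tends to one and $|Gz|^2$ tends to $v$, both in probability. The conditional law of $h$ given $G$ therefore converges weakly, in probability, to $\mathcal N(0,v)$.

Write $\theta=(x,y_0,z_0,\dots,y_L,z_L)$ with $x\in\mathbb R$; any further coordinates are unused. Let $h_j=h_j(y_j,z_j)$ be independent copies of this construction, with variances $v_j$. We use hierarchies of the form

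$$\Phi_\ell=F_\ell(x,h_0,\dots,h_\ell),\qquad Q_\ell=Q(x),$$

where $F_\ell$ and $Q$ are fixed continuous functions, $F_L$ is bounded below, and $|Q|\le1$. Then $\pi(Q)$ converges in probability to

$$M(v)=\frac{\mathbb E[Q(x)e^{-F_L(x,h)}]}{\mathbb E[e^{-F_L(x,h)}]},$$

where now $x\sim\mathcal N(0,1)$ and $h_j\sim\mathcal N(0,v_j)$ are independent.

**Lemma C.1 (Testing bound).** *Let $0\le t_j\le1$, with $\sum_{j\le\ell}t_j^2\le t^2\mathcal C_\ell$ for every $\ell$. Consider the hypotheses $v_j\equiv1$ and $v_j=1+t_j$. Suppose that their values of $M$ differ by at least $12\delta$. Suppose also that, under each, the hierarchy belongs to a given class with probability tending to one. Then for large $k$, every algorithm with RMSE at most $\delta$ on that class has worst-case expected cost $\mathcal W\ge1/(5t^2)$.*

**Proof.** Stop the algorithm before its cost exceeds $20\mathcal W$. On an instance in the class, it is stopped with probability at most $1/20$. Its error exceeds $5\delta$ with probability at most $1/25$.

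For large $k$, choosing the value of $M$ nearer to the output therefore identifies each hypothesis with probability at least $0.9$. By Pinsker's inequality, the relative entropy between the two laws of the stopped transcript is at least one.

We may give the algorithm more information by answering a level-$\ell$ query with $h_0,\dots,h_\ell$ at the queried point. Each $h_j$ is a known linear functional of $G_j$. Orthogonalize it against the earlier functionals of $G_j$. Conditionally on the past, the query then reveals either nothing or one new $\mathcal N(0,v_j/k^2)$ variable. Its contribution to the relative entropy is at most

$$\frac12\Big(\log(1+t_j)-\frac{t_j}{1+t_j}\Big)\le\frac{t_j^2}4.$$

A level-$\ell$ query thus contributes at most $t^2\mathcal C_\ell/4$. The chain rule gives $1\le5t^2\mathcal W$. ∎

Below we use the fact that a $\frac12$-strongly log-concave measure satisfies (A.2) with $\rho=2$ [22].

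### C.2. A level with large discrepancy

Fix $\ell$ and put $b=\varepsilon_\ell/14$. Let $H_b(u)=u^2/2$ for $|u|\le b$ and $H_b(u)=b|u|-b^2/2$ otherwise. Set

$$F_j=0\quad(j<\ell),\qquad F_j=H_b(x+h_\ell-b)\quad(j\ge\ell),\qquad Q(x)=\sin(x-b/3).$$

The function $H_b$ is convex and $b$-Lipschitz. On the event (9), each $\Phi_j$ is $13b$-Lipschitz and has Hessian bounded below by $-Cb/\sqrt k$. For large $k$, Assumption 4.1 holds and all the posteriors are $\frac12$-strongly log-concave.

Write $h=h_\ell$ and $v=v_\ell\in[1,1+1/b]$, with $b\ge1$. The limiting posterior of $(x,h)$ has potential

$$\frac{x^2}2+\frac{h^2}{2v}+H_b(x+h-b).$$

Its mode is $(\bar x,\bar h)=(b,vb)/(2+v)$. The potential is $\frac12$-strongly convex, and it is exactly quadratic on a ball of radius $cb$ about the mode.

Let $(\tilde x,\tilde h)=(x-\bar x,h-\bar h)$. As $b\to\infty$, dominated convergence shows that its law tends to the centered Gaussian with covariance

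$$\frac13\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

The convergence holds with all moments and is uniform in $v$.

We have $Q=\sin(\tilde x-a)$, where $a=b/3-\bar x\in[0,1/9]$. Differentiating the density in $v$, and using Gaussian integration by parts in the limit, gives

$$\partial_vM=\frac{\operatorname{Cov}(Q,h^2)}{2v^2}=\frac{\bar h}{v^2}\operatorname{Cov}(Q,\tilde h)+O(1)=-b\Big(\frac{e^{-1/3}\cos a}9+o(1)\Big).$$

Hence there is a universal $b_*\ge1$ such that $-\partial_vM\ge b/20$ on this interval whenever $b\ge b_*$.

For $\delta\le1/240$, take $t_\ell=240\delta/b$, all other $t_j=0$, and $t=t_\ell/\sqrt{\mathcal C_\ell}$. Lemma C.1 yields

$$\mathcal W\ge c\,V_\ell\mathcal C_\ell/\delta^2\qquad\text{whenever }\varepsilon_\ell\ge14b_*.\tag{10}$$

### C.3. The remaining levels

Let $j_0,\dots,L$ be the levels with $\varepsilon_j<14b_*$, if there are any. Put $S_*=\sum_{j\ge j_0}\varepsilon_j\sqrt{\mathcal C_j}$. With $b_j=\beta\varepsilon_j$ for a small universal $\beta$, set

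$$F_\ell=\sum_{j_0\le j\le\ell}b_j\sin(x+h_j),\qquad Q(x)=\sin x.$$

On the event (9), we have $\operatorname{Lip}(\Phi_L-\Phi_{\ell-1})\le26\beta\varepsilon_\ell$. Also $\|\nabla^2\Phi_\ell\|\le\frac12$ for small $\beta$ and large $k$. The hierarchy is again admissible.

In the limit, $x$ has posterior density proportional to $e^{-x^2/2}\prod_jZ_j(x)$, where $Z_j(x)=\mathbb Ee^{-b_j\sin(x+h_j)}$. The heat equation $\partial_{v_j}Z_j=\frac12Z_j''$ gives, uniformly in $x$ and $v_j$,

$$\partial_{v_j}\log Z_j=\tfrac12b_je^{-v_j/2}\sin x+O(b_j^2).$$

The density of $x$ is within a constant factor of the standard Gaussian density. For small $\beta$ it follows that

$$\partial_{v_j}M=\tfrac12b_je^{-v_j/2}\operatorname{Var}(\sin x)+O(b_j^2)\ge c\,\varepsilon_j.$$

Take $t_j=0$ for $j<j_0$ and $t_j=t\sqrt{\mathcal C_j-\mathcal C_{j-1}}$ for $j\ge j_0$, reading $\mathcal C_{j_0-1}$ as zero. If all $t_j\le1$, the two values of $M$ differ by at least

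$$ct\sum_{j\ge j_0}\varepsilon_j\big(\sqrt{\mathcal C_j}-\sqrt{\mathcal C_{j-1}}\big)\ge\tfrac12ctS_*.$$

The last step uses summation by parts and $\varepsilon_{j+1}\le\varepsilon_j/2$.

Choose $t=C\delta/S_*$ so that this difference is at least $12\delta$. Since $S_*\ge\varepsilon_L\sqrt{\mathcal C_L}$, the hypothesis $\delta\le c\varepsilon_L$ ensures that $t_j\le1$. Lemma C.1 gives

$$\mathcal W\ge c\,S_*^2/\delta^2.\tag{11}$$

Together, (10) and (11) give $\mathcal W\ge cV_\ell\mathcal C_\ell/\delta^2$ for every $\ell$. At most $C\Lambda$ levels fall under (10), so they also give $S\le C\Lambda\,\delta\sqrt{\mathcal W}$. This proves Theorem 4.3. ∎

**Proof of Remark 2.** In Section C.2, replace the zero potentials by the known function

$$\bar F(x)=-\log\mathbb Ee^{-H_b(x+h-b)},\qquad h\sim\mathcal N(0,1).$$

It is $b$-Lipschitz, so (A.1) and the proof of (10) are unaffected. The coarse law of $x$ is now the limiting fine law for $v=1$.

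For a $\frac12$-strongly log-concave $\mu$, the Talagrand and logarithmic Sobolev inequalities give $W_2(\nu,\mu)\le2\|\nabla\log(d\nu/d\mu)\|_{L^2(\nu)}$ [22]. The gradients of the two limiting potentials differ by at most $t_\ell|h|$. The two limiting laws are therefore within $Ct_\ell b\le C\delta$ of each other. Since $Q$ is bounded and 1-Lipschitz, weak convergence shows that the promise holds with probability tending to one. Lemma C.1 then applies to the smaller class. ∎

## References

[1] S. C. Muchandimath, A. A. Gorodetsky, Synchronized step multilevel Markov chain Monte Carlo, arXiv:2501.16538.

[2] M. B. Giles, Multilevel Monte Carlo methods, Acta Numerica 24 (2015).

[3] T. J. Dodwell, C. Ketelsen, R. Scheichl, A. L. Teckentrup, A hierarchical multilevel Markov chain Monte Carlo algorithm with applications to uncertainty quantification in subsurface flow, SIAM/ASA J. Uncertain. Quantif. 3 (2015).

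[4] J. P. Madrigal-Cianci, F. Nobile, R. Tempone, Analysis of a class of multilevel Markov chain Monte Carlo algorithms based on independent Metropolis–Hastings, SIAM/ASA J. Uncertain. Quantif. 11 (2023).

[5] J. A. Christen, C. Fox, Markov chain Monte Carlo using an approximation, J. Comput. Graph. Statist. 14 (2005).

[6] J. S. Liu, Monte Carlo Strategies in Scientific Computing, Springer, 2001.

[7] M. B. Lykkegaard, T. J. Dodwell, C. Fox, G. Mingas, R. Scheichl, Multilevel delayed acceptance MCMC, SIAM/ASA J. Uncertain. Quantif. 11 (2023).

[8] V. H. Hoang, C. Schwab, A. M. Stuart, Complexity analysis of accelerated MCMC methods for Bayesian inversion, Inverse Problems 29 (2013).

[9] R. Scheichl, A. M. Stuart, A. L. Teckentrup, Quasi-Monte Carlo and multilevel Monte Carlo methods for computing posterior expectations in elliptic inverse problems, SIAM/ASA J. Uncertain. Quantif. 5 (2017).

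[10] A. Beskos, A. Jasra, K. Law, R. Tempone, Y. Zhou, Multilevel sequential Monte Carlo samplers, Stochastic Process. Appl. 127 (2017).

[11] J. Latz, I. Papaioannou, E. Ullmann, Multilevel sequential² Monte Carlo for Bayesian inverse problems, J. Comput. Phys. 368 (2018).

[12] T. P. Papp, C. Sherlock, Scalable couplings for the random walk Metropolis algorithm, arXiv:2211.12585.

[13] R. Kutri, R. Scheichl, Fast-mixing Markov chains without gradients, arXiv:2606.27564.

[14] S. Gopi, Y. T. Lee, D. Liu, Private convex optimization via exponential mechanism, Conference on Learning Theory, 2022.

[15] S. L. Cotter, G. O. Roberts, A. M. Stuart, D. White, MCMC methods for functions: modifying old algorithms to make them faster, Statist. Sci. 28 (2013).

[16] M. Hairer, A. M. Stuart, S. J. Vollmer, Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions, Ann. Appl. Probab. 24 (2014).

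[17] E. B. Davies, Explicit constants for Gaussian upper bounds on heat kernels, Amer. J. Math. 109 (1987).

[18] C. Andrieu, A. Lee, S. Power, A. Q. Wang, Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC, Ann. Statist. 50 (2022).

[19] S. Bobkov, M. Ledoux, Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution, Probab. Theory Related Fields 107 (1997).

[20] P. Cattiaux, A. Guillin, Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems, Bernoulli 28 (2022).

[21] K. Wimmer, Y. Wu, P. Zhang, Optimal query complexity for estimating the trace of a matrix, ICALP, 2014.

[22] D. Bakry, I. Gentil, M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.
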